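# Poisoning Defense under Shuffle-DP without Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** One corrupted user can ruin a shuffle-DP computation by flooding the shuffler. Wang et al. (SIGMOD 2026) gave a general defense for union-preserving queries, at a cost of polylogarithmic factors in error and communication. We give a black-box defense whose error overhead does not depend on the number of users $n$. Under $k$ corruptions, its error is at most $k+1$ errors of the base protocol plus the effect of changing $k$ inputs. For bit counting, the error falls from $O(k\log^3 n/\varepsilon)$ to $O(k+\sqrt k/\varepsilon)$, which is optimal up to a constant. Another choice of parameters uses $1+o(1)$ messages per user in place of $O(\log n)$, and still has smaller error than the earlier defense. The method also reaches beyond union-preserving queries, to distinct count and key joins. For distinct count, error $n^{1/2+\eta}$ is achievable against $c_\eta\log n$ corrupted users, while $C_\eta\log n$ corrupted users force error $\Omega(n^{1-\eta})$.

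## 1 Introduction

Differential privacy (DP) [2] limits what a released statistic reveals about any one person. A trusted curator can count bits under DP with error $O(1/\varepsilon)$, whereas users who trust nobody incur error of order $\sqrt n/\varepsilon$. Shuffle-DP [3, 4] passes messages through an anonymizing shuffler, and this suffices to recover the curator's accuracy for counts and sums [5, 6].

### 1.1 Poisoning Attack

Anonymity also shields attackers. A corrupted user may withhold its noise, which weakens privacy. It may also submit any number of messages, which destroys the answer.

Wang et al. [1] handle both attacks by running a base protocol $\mathcal P$ at each node of a binary tree over the users. Let $\gamma$ be the largest effect that changing one record has on the query. Their main result [1, Theorem 4.4] bounds the error under $k$ corruptions by

$$O\!\Big(k\log n\cdot \mathrm{Err}\big(\mathcal P,\tfrac{\varepsilon}{\log n},\tfrac{\delta}{\log n},\tfrac{\beta}{n}\big)\Big)+k\gamma\log n\log(1/\delta), \tag{1}$$

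with $O(\log n)$ executions of $\mathcal P$ per user. They ask whether the communication can be reduced, and whether joins and projections can be supported.

**Problem Statement.** *Must the price of a poisoning defense grow with $n$, and which queries can be defended at all?*

### 1.2 Our Results

We replace the tree by *pads* of random dummy records. A committee of users mixes a fixed number of dummies with each real record, and then runs the base protocol **on the dummies**. The analyzer evaluates the query on the mixtures and subtracts the committee's answer. Everyone outside the committee sends one unperturbed record, so counting messages exposes any flood.

- **A general defense (Theorem 4.1).** In any norm, the bound (1) improves to
$$(k+1)\,\mathrm{Err}\big(\mathcal P,\tfrac\varepsilon3,\tfrac\delta3,\tfrac{\beta}{k+1}\big)+k\gamma .$$
For unbiased protocols in $\ell_2$, the factor $k+1$ becomes $\sqrt{k+1}$. The resulting errors for counting and summation are optimal up to constants (Theorem 6.2).
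- **Less communication.** Letting several users share a pad gives $1+o(1)$ messages per user for counting and $O(\log\log n)$ for summation. In both cases the error is still below (1).
- **Joins and projections.** Distinct count and key joins over $O(n)$ keys admit error $2^{O(k)}\sqrt n$ (Theorem 5.3). For distinct count, exponential dependence on $k$ is necessary (Theorem 6.3).

| Problem | Protocol | Expected messages per user | Error under attack |
|---|---|---|---|
| Bit counting | [1] | $O(\log n)$ | $O(k\log^3 n)$ |
| | Ours | $O(\log n)$ | $O(k)$, optimal |
| | Ours | $O(1)$ | $O(\sqrt{k\log n})$ |
| | Ours | $1+o(1)$ | $O(k\log n\log\log n)$ |
| Summation | [1] | $O(\log n\log\log n)$ | $O(kU\log^3 n)$ |
| | Ours | $O(\log n)$ | $O(kU)$, optimal |
| | Ours | $O(\log\log n)$ | $O(kU\log n)$ |
| Frequency estimation ($\ell_\infty$) | [1] | $O(\log n)$ | $O(k\log^3 n)$ |
| | Ours | $O(U\log n)$ | $O(\log n)$ |
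| | Ours | $O(n^{\eta})$, any fixed $\eta>0$ | $O(k\log n)$ |
| Distinct count ($U=n$) | Ours | $O(\sqrt n\log n)$ | $2^{O(k)}\sqrt n$ |

*Table 1. Here $\varepsilon$ and $\beta$ are constants, $\log(1/\delta)$ and $\log U$ are $\Theta(\log n)$, and $1\le k\le\hat k=O(\log n)$, where $\hat k$ is the public bound on $k$.*

Two qualifications apply.

First, the error bound of Theorem 4.1 requires the corrupted set to be chosen independently of the committee. Theorem 4.2 removes this requirement at a cost that depends only on $\hat k$. For constant $\hat k$, all our bounds therefore hold up to constant factors against the attacker of [1].

Second, the general pad grows with the domain. For large-domain frequency estimation we improve the error of [1] but use more messages.

### 1.3 Related Work

The closest work is [1], and we adopt its model of several access-controlled shufflers. Balcer et al. [7] introduced privacy against users who withhold noise. Balle et al. [6] limit manipulation through fixed message counts, and Cheu and Zhilyaev [8] bound an attacker's influence on histograms when such counts are enforced. Recent protocols limit the effect of crafted messages in frequency and distribution estimation [9, 10]. We know of no general defense that improves (1).

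Several of our ingredients have precedents:

- In [11, 12] a trusted shuffler adds dummy records, and in [12] users consequently send unperturbed data. Our shufflers only permute.
- Noise that cancels on aggregation appears in [5, 13, 14], and [1] suggests [14] as a route to lower communication.
- Random committees of users appear in Honeycrisp [15].
- The debiasing operator in Section 5 is from [16, 17].
- Moment matching was used for distinct-count lower bounds by Chen et al. [18]. Cohen et al. [19] show, for a different task, that answering after a few deletions can conflict with privacy.

The new step in the defense is Lemma 3.1, which turns privacy for the dummies into privacy for the record they hide.

## 2 Preliminary

### 2.1 Notation

Each of $n$ users holds a record in a finite domain $\mathcal X$. We identify a multiset of records with its histogram, and write $e_x$ for the single record $x$.

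A query $Q$ with values in $\mathbb R^d$ is *union-preserving* if $Q(D_1+D_2)=Q(D_1)+Q(D_2)$. Examples are bit counting, summation over $\{0,\dots,U\}$, and frequency estimation. We fix any norm and put
$$\gamma=\max_{x,x'}\|Q(e_x)-Q(e_{x'})\|.$$

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for every event $E$, whenever $D'$ arises from $D$ by replacing one record. We use post-processing, basic composition and group privacy. The last gives parameters $(t\varepsilon,te^{t\varepsilon}\delta)$ for $t$ replacements.

We assume $\delta\le1/2$ throughout. In Lemma 2.1, the examples and Sections 5–6, we also assume $\varepsilon\le1$.

### 2.3 Shuffle-DP

In a base protocol $\mathcal P=(\mathcal R,\mathcal S,\mathcal A)$, each of $N$ users applies the randomizer $\mathcal R(\cdot\,;\varepsilon,\delta,N)$. The analyzer $\mathcal A$ receives the multiset of all messages.

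Following [1], $\mathrm{Err}(\mathcal P,\varepsilon,\delta,\beta)$ is an error bound that holds with probability $1-\beta$ on every dataset of every size. $\mathrm{Msg}(\mathcal P,\varepsilon,\delta,N)$ bounds the expected number of messages per user.

We call $\mathcal P$ *robust* [7] if the multiset of messages from any set of at least $N/2$ users is $(\varepsilon,\delta)$-DP. The defense of [1] also relies on tolerance to missing noise. Theorem 3.3 below covers base protocols without it.

Our examples use the following simplified form of the protocol of [5]. The distribution $\mathrm{DLap}(a)$ gives each integer $z$ mass proportional to $e^{-a|z|}$. Its variance is $2\kappa$, where $\kappa=e^{-a}/(1-e^{-a})^2\le a^{-2}$.

**Lemma 2.1.** *For even $N$, there is a robust histogram protocol with $1+O(|\mathcal X|\log(1/\delta)/(\varepsilon^2N))$ expected messages per user. Its coordinate errors are independent, and each is a sum of two independent $\mathrm{DLap}(\varepsilon/3)$ variables.*

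*Proof.* Let $a=\varepsilon/3$. For each $y\in\mathcal X$, a user holding $x$ sends $\mathbb 1[x=y]+A+C$ copies of $(y,+)$ and $B+C$ copies of $(y,-)$. Here $A,B$ are negative binomial with shape $2/N$ and ratio $e^{-a}$, and $C$ is Poisson with mean $2\Lambda/N$, all independent. The analyzer subtracts the two counts, which gives the stated error.

For privacy, condition on the noise of all but $N/2$ of the participating users. The remaining totals $A_y,B_y$ are geometric with ratio $e^{-a}$, and $C_y$ is Poisson with mean $\Lambda$. Replacing $x$ by $x'$ leaves the view unchanged if we increase $A_x$ and $B_{x'}$ by one and decrease $C_{x'}$ by one.

This injection divides probabilities by $e^{2a}\Lambda/C_{x'}$, which is at most $e^\varepsilon$ unless $C_{x'}<e^{-a}\Lambda$. By a Chernoff bound, that event has probability at most $\delta$ for a suitable $\Lambda=O(\log(1/\delta)/\varepsilon^2)$. ∎

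### 2.4 Poisoning Attacks

As in [1], the semi-honest analyzer first gives each user secret identifiers for the shufflers that the user may write to. This setup does not depend on the data. There is then one round of messages, and the analyzer receives one multiset from each shuffler.

The attacker controls $k\le\hat k$ users, where $\hat k\ge1$ is public. They may send arbitrary finite multisets to their shufflers. They do not see honest users' messages or coins.

- **Privacy** must hold for every setup and every corrupted set of size at most $\hat k$, even if the corrupted users share their views with the analyzer. It suffices to show that the multisets of honest messages in the shufflers are jointly DP.
- **Utility** is considered against two attackers. An *oblivious* attacker picks the corrupted set independently of the setup coins. A *role-aware* attacker picks it knowing every user's role.

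## 3 A Straw-man Solution

We begin with a version whose helpers work separately. It loses a factor of $\hat k+1$, but it contains the two lemmas behind the final protocol.

Fix $\lambda\in[n]$ and partition the users into $G=\lceil n/\lambda\rceil\le 2n/\lambda$ groups of sizes $n_g\le\lambda$. Each member of group $g$ sends its record to a shuffler $\mathcal S_g$.

Some users also act as *helpers*. Together they add to $\mathcal S_g$ a pad $H_g$ of exactly $m$ independent uniform records. Put $H_0=\sum_{g=1}^GH_g$. For $0\le g\le G$, the helpers supply a private estimate $\tilde Q_g$ of $Q(H_g)$, through shufflers that only helpers may use. We write $\xi_g=\tilde Q_g-Q(H_g)$ and fix a default record $x^\circ$.

> **Algorithm 1: Analyzer**
> 1. *Detection.* Accept group $g$ if the output $Z_g$ of $\mathcal S_g$ consists of exactly $n_g+m$ elements of $\mathcal X$. Otherwise reject it.
> 2. *Recovery.* Set $A_g=Q(Z_g)$ for accepted groups and $A_g=\tilde Q_g+n_gQ(e_{x^\circ})$ for rejected groups.
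> 3. Return $\sum_{g=1}^G A_g-\tilde Q_0$.

Let
$$m_0=\big\lceil 432\,|\mathcal X|\ln(6/\delta)/\min(\varepsilon,1)^2\big\rceil .$$

**Lemma 3.1 (Pad).** *Let $H$ be the histogram of $m'\ge m_0$ independent uniform records. Let $W$ be a $(2\varepsilon/3,2\delta/3)$-DP mechanism on histograms of size $m'$. Then $x\mapsto(e_x+H,\,W(H))$ is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix $x\ne x'$. Put $\nu=m'/|\mathcal X|$ and $\eta=\min(\varepsilon,1)/12$. Call $H$ *good* if $H(x)\le(1+\eta)\nu$ and $H(x')\ge(1-\eta)\nu$. By Chernoff bounds, $H$ is not good with probability at most $2e^{-\eta^2\nu/3}\le\delta/3$.

For good $H$, let $H'=H+e_x-e_{x'}$. This map is injective, $H'$ is a neighbor of $H$, and $e_x+H=e_{x'}+H'$. Since $\eta\nu\ge1$, the multinomial law $\mu$ of $H$ satisfies
$$\frac{\mu(H)}{\mu(H')}=\frac{H(x)+1}{H(x')}\le\frac{1+2\eta}{1-\eta}\le e^{4\eta}\le e^{\varepsilon/3}.$$

For an event $E$, write $E_Y=\{w:(Y,w)\in E\}$. Then
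$$
\begin{aligned}
\Pr_x[E]&\le\frac\delta3+\sum_{H\text{ good}}\mu(H)\Pr[W(H)\in E_{e_x+H}]\\
&\le\frac\delta3+\sum_{H\text{ good}}\mu(H)\Big(e^{2\varepsilon/3}\Pr[W(H')\in E_{e_{x'}+H'}]+\frac{2\delta}3\Big)\\
&\le\delta+e^\varepsilon\Pr_{x'}[E].\qquad∎
\end{aligned}
$$

**Lemma 3.2 (Recovery).** *If all helpers are honest, then at most $k$ groups are rejected, and Algorithm 1 returns*
$$Q(D')+\sum_{g\text{ rejected}}\xi_g-\xi_0, \tag{2}$$
*where $D'$ arises from the true dataset $D$ by replacing at most $k\lambda$ records. Both $D'$ and the rejected set are determined by the inputs, the corrupted set and its messages.*

*Proof.* Suppose group $g$ has $k_g$ corrupted members. Honest users place exactly $n_g-k_g+m$ valid records in $\mathcal S_g$. So $g$ is accepted precisely when its corrupted members jointly send $k_g$ messages, all in $\mathcal X$. In particular, it is accepted if $k_g=0$.

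For an accepted group, let $D'_g=Z_g-H_g$. This is the group's data with at most $k_g$ records replaced, and $A_g=Q(D'_g)+Q(H_g)$.

For a rejected group, let $D'_g=n_ge_{x^\circ}$. Then $A_g=Q(D'_g)+Q(H_g)+\xi_g$.

Put $D'=\sum_gD'_g$. Summing over $g$ and subtracting $\tilde Q_0=\sum_{g\ge1}Q(H_g)+\xi_0$ gives (2). ∎

The straw-man protocol uses any central-DP mechanism $\mathcal M$ for $Q$, such as a local simulation of an arbitrary shuffle-DP protocol. The analyzer picks $\hat k+1$ helpers uniformly at random. Each helper contributes $m_0$ records to every pad. It applies $\mathcal M$ with budget $(\varepsilon/3,\delta/3)$ to its own part of each of $H_0,\dots,H_G$. The analyzer obtains $\tilde Q_g$ by adding the helpers' reports.

**Theorem 3.3.** *Let $Q$ be union-preserving and let $s=(\hat k+1)(k+1)$. The straw-man protocol has these guarantees.*

- *It is $(\varepsilon,\delta)$-DP.*
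- *Against an oblivious attacker, its error is at most $s\cdot\mathrm{Err}(\mathcal M,\varepsilon/3,\delta/3,\beta/s)+k\lambda\gamma$, except with probability $\beta+k(\hat k+1)/n$.*
- *It uses $1+O(\hat km_0/\lambda)$ expected messages per user.*

*Proof.* For privacy, let an honest member of group $g$ change its record $x$. Some helper is honest. Let $H$ be that helper's part of $H_g$, and condition on all other dummy records. The honest messages are then a post-processing of $e_x+H$ and that helper's reports for indices $g$ and $0$. The two reports are together $(2\varepsilon/3,2\delta/3)$-DP in $H$, so Lemma 3.1 applies.

For utility, some helper is corrupted with probability at most $k(\hat k+1)/n$. Otherwise (2) contains at most $s$ errors of $\mathcal M$, selected independently of the helpers' coins. A union bound and $\|Q(D')-Q(D)\|\le k\lambda\gamma$ give the claim.

For communication, the helpers send $(\hat k+1)(Gm_0+G+1)$ extra messages in total, and all users are equally likely to be helpers. ∎

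For constant $\hat k$ and $\lambda=1$, every union-preserving query can thus be defended with the error of its best central-DP mechanism plus $O(\gamma)$, up to constant factors in the error and parameters.

## 4 Methodology

### 4.1 Committee Shuffle-DP Protocol

To remove the factor $\hat k+1$, the helpers run the base protocol jointly, treating each dummy as a virtual user. We call the result *Committee Shuffle-DP* (CSDP).

**Setup.** Let $h\le n$ be a positive multiple of $2\hat k$. The analyzer draws a committee of $h$ users uniformly at random and splits it randomly into teams of $2\hat k$. Groups are assigned to teams cyclically. The pad size is
$$m=2\hat k\lceil m_0/\hat k\rceil\le2(m_0+\hat k).$$
The team of group $g$ may write to $\mathcal S_g$ and to a second shuffler $\mathcal T_g$. The whole committee may write to a shuffler $\mathcal T_0$.

> **Algorithm 2: Randomizer of CSDP**
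> 1. Send your own record to your group's shuffler.
> 2. If you are on the committee, repeat the following $m/(2\hat k)$ times for each group $g$ of your team:
>    - draw $z$ uniformly from $\mathcal X$ and send it to $\mathcal S_g$;
>    - send $\mathcal R(z;\varepsilon/3,\delta/3,m)$ to $\mathcal T_g$;
>    - send $\mathcal R(z;\varepsilon/3,\delta/3,Gm)$ to $\mathcal T_0$, using fresh coins.

**Analyzer.** For $0\le g\le G$, obtain $\tilde Q_g$ by applying $\mathcal A$ to the output of $\mathcal T_g$. Then run Algorithm 1.

Write $\mathrm{Msg}^*=\max_{N\in\{m,Gm\}}\mathrm{Msg}(\mathcal P,\varepsilon/3,\delta/3,N)$. Root-mean-square (RMS) errors below are conditioned on the committee being honest.

**Theorem 4.1.** *Let $Q$ be union-preserving and let $\mathcal P$ be a robust shuffle-DP protocol for $Q$. For every $\lambda\in[n]$ and $0\le k\le\hat k$, CSDP has these guarantees.*

- *It is $(\varepsilon,\delta)$-DP, even if committee members are corrupted.*
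- *Against an oblivious attacker, except with probability $\beta+kh/n$, its error is at most*
$$(k+1)\,\mathrm{Err}\big(\mathcal P,\tfrac\varepsilon3,\tfrac\delta3,\tfrac{\beta}{k+1}\big)+k\lambda\gamma .$$
*If the norm is $\ell_2$ and $\mathcal P$ is unbiased with RMS error at most $\sigma$ at budget $(\varepsilon/3,\delta/3)$, then its RMS error is at most $\sqrt{k+1}\,\sigma+k\lambda\gamma$.*
- *It uses at most $1+\frac{2m}{\lambda}(1+2\,\mathrm{Msg}^*)$ expected messages per user. Each message is a record or a message of $\mathcal P$, together with a shuffler identifier.*

*Proof.* For privacy, fix the setup and the corrupted set, and let an honest member of group $g$ change its record $x$. At least half of every team is honest. Hence the honest part $H$ of $H_g$ has at least $m/2\ge m_0$ records, and at least half of the virtual users in each of $\mathcal T_g$ and $\mathcal T_0$ are honest.

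Condition on the values of the honest dummies of the other groups, but not on their randomizer coins. Let $W(H)$ be the pair of honest multisets in $\mathcal T_g$ and $\mathcal T_0$. Within each instance all virtual users apply the same randomizer, so the law of this pair depends only on the histogram $H$. By robustness and composition, $W$ is $(2\varepsilon/3,2\delta/3)$-DP.

The honest multiset in $\mathcal S_g$ is $e_x+H$ plus fixed records. The honest multisets in the remaining shufflers are conditionally independent of $(H,W(H))$ and do not depend on $x$. Lemma 3.1 now proves privacy.

For utility, the committee is honest except with probability $kh/n$. Condition on such a setup and on the attacker's messages, which are independent of the committee's coins. By Lemma 3.2, this fixes $D'$ and the at most $k+1$ error terms in (2). Each term is the error of an honest execution of $\mathcal P$, so a union bound gives the first claim.

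Given also the pads, these executions are independent. If $\mathcal P$ is unbiased, the sum of the error terms therefore has mean squared norm at most $(k+1)\sigma^2$. The triangle inequality gives the second claim.

For communication, there are $Gm\le 2nm/\lambda$ dummies, each costing at most $1+2\,\mathrm{Msg}^*$ expected messages. Every user occupies a given committee seat with probability $1/n$. ∎

**Remark.** The size $h$ trades failure probability against load. With $h=2\hat k$, the extra failure probability is at most $2\hat k^2/n$. With $\lambda=1$, a committee member handles at most $2mn/h$ dummies. So $h=\Theta(\beta n/\hat k)$ keeps every member within a factor $O(\hat k/\beta)$ of the average load.

**Example 4.1 (Bit counting).** Use Lemma 2.1 and read off the count of ones. Then $\sigma=O(1/\varepsilon)$, $\mathrm{Msg}^*=O(1)$ and $m=O(\bar m)$, where
$$\bar m=\hat k+\varepsilon^{-2}\log(1/\delta).$$
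CSDP has RMS error $O(k\lambda+\sqrt{k+1}/\varepsilon)$ with $1+O(\bar m/\lambda)$ messages. The choice $\lambda=1$ gives optimal error, and any $\lambda=\omega(\bar m)$ gives $1+o(1)$ messages. Without an attack, the error is $O(1/\varepsilon)$ for every $\lambda$.

### 4.2 Optimization and Extension

#### 4.2.1 Role-aware attackers

An attacker who knows the roles can corrupt a committee, but it cannot corrupt most of $2\hat k+1$ disjoint committees.

**Theorem 4.2.** *Let $Q$ and $\mathcal P$ be as in Theorem 4.1, let $R=2\hat k+1$, and suppose $n\ge2\hat kR$. There is a protocol with fixed public roles and these guarantees.*

- *It is $(\varepsilon,\delta)$-DP.*
- *Against a role-aware attacker, except with probability $\beta$, its error is at most $3\rho$, where*
$$\rho=(k+1)\,\mathrm{Err}\big(\mathcal P,\tfrac{\varepsilon}{3R},\tfrac{\delta}{3R},\tfrac{\beta}{R(k+1)}\big)+k\lambda\gamma .$$
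- *Its total communication is that of $R$ runs of CSDP with budget $(\varepsilon/R,\delta/R)$.*

*Proof.* Perform the $R$ runs in parallel, with disjoint committees of size $2\hat k$. Privacy follows by composition.

At least $\hat k+1$ committees are honest. By the proof of Theorem 4.1, with probability $1-\beta$ all their estimates lie within $\rho$ of $Q(D)$. Call these estimates good.

We use the standard metric version of the median [21]: output the estimate that minimizes the radius of a ball around it containing $\hat k+1$ estimates. A good estimate achieves radius at most $2\rho$. Any $\hat k+1$ of the $2\hat k+1$ estimates include a good one, so the output is within $3\rho$ of $Q(D)$. ∎

The same repetition applies to Theorem 3.3 and to all the protocols below.

#### 4.2.2 Recovering rejected groups

Large groups save messages, but rejecting one loses $\lambda$ records. To avoid this loss, spend half of the privacy budget on CSDP and half on a separate *fallback* protocol inside each group. For a rejected group, use the fallback's answer in place of $n_gQ(e_{x^\circ})$.

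By the proof of Lemma 3.2, the term $k\lambda\gamma$ then becomes $k\gamma$ plus the error of at most $k$ fallback answers. For instance, when $m\le n$ we may take $\lambda=m$ and use the defense of [1] as the fallback. Its tree then has depth $O(\log m)$ in place of $O(\log n)$.

**Example 4.2 (Bit counting with $O(1)$ messages).** As the fallback, each user sends one randomized-response bit through a private shuffler. Malformed submissions are read as $0$.

Every debiased bit has magnitude $O(1/\varepsilon)$. The honest ones are unbiased, mutually independent, and independent of the rejected set. The total RMS error is thus $O((1+k+\sqrt{k\lambda})/\varepsilon)$, and $\lambda=\lceil\bar m\rceil$ gives $O(1)$ messages. For constant $\varepsilon$ and $k=\hat k\ge\log(1/\delta)$, this is the optimal error $O(k)$ with a constant number of messages.

## 5 Application

We now run CSDP on the histogram query with the base protocol of Lemma 2.1, against an oblivious attacker. Condition on an honest committee and on the attacker's messages, and let $s\le k$ be the number of rejected groups. By (2), the output is
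$$D'+\zeta, \tag{3}$$
where the coordinates of $\zeta$ are independent sums of $2(s+1)$ independent $\mathrm{DLap}(\varepsilon/9)$ variables. The analyzer knows $s$. Parallel runs share one committee.

### Summation

Applying Theorem 4.1 directly would need pads of size proportional to $U$. We avoid this by cutting values into blocks of growing length, in the spirit of the recursive protocol of [6].

**Theorem 5.1.** *For $\lambda\le\sqrt n$ and sufficiently large $n$, summation over $\{0,\dots,U\}$ has an $(\varepsilon,\delta)$-DP protocol with RMS error $O(U(k\lambda+\sqrt{k+1}/\varepsilon))$ and $O(\log\log n+\bar m/\lambda)$ expected messages per user.*

*Proof.* Rounding down to multiples of $\lceil U/n\rceil$ changes the sum by at most $U$. After rescaling, we may therefore assume $U\le n$.

Write each value with $L$ bits, where $2^L\le2U$. Starting from the most significant bit, cut it into blocks of $\lceil1.5^j\rceil$ bits for $j=1,2,\dots$, with the last possibly shorter. There are $O(\log\log n)$ blocks.

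Let $B_j$ be the number of values of block $j$, and let $P_j=B_1\cdots B_{j-1}$. Then $\log_2P_j\ge2\cdot1.5^j-3$ and $\log_2B_j\le1.5^j+1$, so
$$B_j/P_j\le2^{4-1.5^j},\qquad B_j^3\le32P_jB_j\le64n .$$

Estimate the histogram of block $j$ with budget $(\varepsilon/(2j^2),\delta/(2j^2))$ and group size $\lambda j^7B_j\le n$. The budgets sum to less than $(\varepsilon,\delta)$. Block $j$ costs $1+O(\bar m/(\lambda j^2))$ messages, which gives the communication bound.

By (3), the sum of the $j$-th blocks is estimated with RMS error
$$O\big(k\lambda j^7B_j^2+j^2B_j^{3/2}\sqrt{k+1}/\varepsilon\big).$$
Its weight in the total is $2^L/(P_jB_j)$. The error bound follows because $\sum_jj^7B_j/P_j=O(1)$. ∎

### Frequency estimation

With $\lambda=1$, Bernstein's inequality applied to (3) gives $\ell_\infty$ error
$$O\Big(k+\varepsilon^{-1}\big(\sqrt{(k+1)\log(U/\beta)}+\log(U/\beta)\big)\Big),$$
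using $O(\hat k+U\varepsilon^{-2}\log(1/\delta))$ messages. Count-Min hashing [20] reduces the cost for large domains.

**Theorem 5.2.** *In the regime of Table 1, for every fixed integer $c\ge1$, frequency estimation has an $(\varepsilon,\delta)$-DP protocol with $O(n^{2/c}\log n)$ expected messages per user. Its $\ell_\infty$ error is $O(k\log n)$ with probability $1-o(1)$.*

*Proof.* Let $b=\lceil n^{1/c}\rceil$ and $h=2\hat k$. Place the users at the leaves of a tree of depth $c$ with at most $b$ children per node. Choose a constant $r$ with $(U+1)b^{-r}\le n^{-2}$.

For each internal node with $N$ users below it, draw $r$ independent public hash functions into $[bN]$ from a pairwise independent family. For each function, run CSDP on the hashed records, with the node's children as groups and budget $(\varepsilon/(cr),\delta/(cr))$. Each record enters $cr$ runs, which gives privacy. The node costs $O(b^2N\log n)$ messages, which gives the communication bound.

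The analyzer starts at the root. If a child fails the test in any run, the analyzer rejects it in all $r$ runs, omits its default records, and visits it unless it is a leaf. To estimate the frequency of $x$, it takes the smallest of the $r$ noisy counts of $x$'s buckets at each visited node, and adds these minima.

With probability $1-O(1/n)$, for every node and every $x$, some hash function separates $x$ from all other values held below that node. Without noise, each minimum then equals the frequency of $x$ in the accepted children, up to the number of corrupted users in them. Every user lies in exactly one accepted child of a visited node, or is a rejected leaf and hence corrupted. These discrepancies therefore total at most $k$.

At most $ck$ nodes are rejected, so each estimate involves $O(k)$ discrete Laplace variables. There are polynomially many such variables in all, and with probability $1-o(1)$ each has magnitude $O(\log n)$. ∎

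### Join and projection queries

Call $Q$ *key-separable with width $w$* if $\mathcal X$ splits into cells $\mathcal X_1,\dots,\mathcal X_J$ of size at most $w$ and
$$Q(D)=\sum_{j=1}^J\phi_j(D|_{\mathcal X_j}),$$
where changing one count by one changes $\phi_j$ by at most one.

Distinct count has $w=1$ and $\phi_j(c)=\min(c,1)$. The number of keys on which two relations join has $w=2$ and $\phi_j(c,c')=\min(c,c',1)$. Neither query is union-preserving.

**Theorem 5.3.** *Every key-separable query has an $(\varepsilon,\delta)$-DP protocol with RMS error at most*
$$2k\lambda+(2/\varepsilon)^{O(w(k+1))}\sqrt J$$
*and $1+O(m/\lambda)$ expected messages per user.*

*Proof.* We post-process (3). Extend $\phi_j$ to negative counts by reading them as zero. With $\kappa$ the constant of $\mathrm{DLap}(\varepsilon/9)$, define
$$(\mathcal L f)(y)=f(y)-\kappa\big(f(y+1)-2f(y)+f(y-1)\big).$$
For Lipschitz $f:\mathbb Z\to\mathbb R$ and $\xi\sim\mathrm{DLap}(\varepsilon/9)$, we have $\mathbb E(\mathcal Lf)(c+\xi)=f(c)$ [17, Theorem 1]. Indeed, $\mathcal L$ is symmetric and maps the mass function of $\xi$ to the point mass at zero.

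Let $r=2(s+1)$, and obtain $\psi_j$ by applying $\mathcal L^r$ to $\phi_j$ in each coordinate. The analyzer outputs $\sum_j\psi_j((D'+\zeta)|_{\mathcal X_j})$. Applying the identity once for each noise variable shows that its mean is $Q(D')$, which is within $2k\lambda$ of $Q(D)$.

Each application of $\mathcal L$ multiplies the Lipschitz constant by at most $1+4\kappa$. By the Efron–Stein inequality, each summand has variance at most $2\kappa rw(1+4\kappa)^{2rw}$. The summands are independent and $\kappa\le81/\varepsilon^2$, which gives the bound. ∎

For constant $\varepsilon$ and $w$, with $J=O(n)$ and $\lambda=\lceil\sqrt n\rceil$, the error is $2^{O(k+1)}\sqrt n$. This is $O(n^{1/2+\eta})$ when $k\le c_\eta\log n$.

## 6 Lower Bounds

This section applies to every protocol in the model of Section 2.4, with any finite number of shufflers and any amount of communication. Messages are finite strings.

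Let $1\le k\le n$. Call an $(\varepsilon,\delta)$-DP protocol for a real-valued query *$(k,\alpha)$-accurate* if its error is at most $\alpha$ with probability at least $0.9$, for every input and every oblivious attack by at most $k$ users.

The argument rests on the fact that the analyzer can simulate every possible flood from one honest view. All the resulting answers must therefore be private jointly.

Let $0\in\mathcal X$, and describe a dataset by the counts $c=(c_j)_{j\ne0}$ of its nonzero values. Write $\Delta_j\Psi(c)=\Psi(c+e_j)-\Psi(c)$.

**Lemma 6.1.** *Given a $(k,\alpha)$-accurate protocol and an interval $E$, there is a function $\Psi$ from datasets to $[0,1]$ with the following properties.*

1. *$\Psi(c)\ge0.89$ if $[Q(c)-\alpha,Q(c)+\alpha]$ is contained in $E$, and $\Psi(c)\le0.11$ if it is disjoint from $E$.*
2. *If $1\le t\le\min(k,n/4)$ and $\sum_ic_i\le n/2$, then for every $j\neq0$,*
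$$|\Delta_j^t\Psi(c)|\le\tau_t:=4^t\Big[(e^{t\varepsilon}-1)\binom kt^{-1/2}+te^{t\varepsilon}\delta\Big].$$

*Proof.* **Simulating a flood.** There are finitely many inputs. So there are a finite set $M$ of strings and an integer $T$ such that, on every input, with probability at least $0.995$ an honest execution has at most $T$ messages, all in $M$.

A *junk* multiset contains each string of $M$ with an independent uniform multiplicity in $\{1,\dots,200T\}$. Adding at most $T$ fixed messages from $M$ to independent junk multisets changes their joint law by at most $0.005$ in total variation.

Let $V$ be the analyzer's honest view, including the setup. For a set $K$ of users, form $V^K$ by replacing the contents of every shuffler open to a member of $K$ with fresh junk. The law of $V^K$ does not depend on the inputs of $K$. It is also within total variation $0.01$ of the real view when $K$ floods those shufflers with junk.

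For $u\in[n]^k$, let $f(V;u)$ be the probability, given $V$, that the analyzer's output on $V^{\{u_1,\dots,u_k\}}$ lies in $E$. For an input vector $x$, put $\Phi(x)=\mathbb E_x\mathbb E_uf(V;u)$, where $\mathbb E_x$ is over the view on input $x$ and $u$ is uniform. Let $\Psi(c)$ be the average of $\Phi$ over input vectors with counts $c$. Accuracy gives property 1.

**Orthogonal components.** For fixed $V$, the Hoeffding component of $f(V;\cdot)$ on the first $t$ coordinates is
$$F(V;u_1,\dots,u_t)=\sum_{A\subseteq[t]}(-1)^{t-|A|}\,\mathbb E_u[f(V;u)\mid u_A].$$
We have $|F|\le2^{t-1}$. The $\binom kt$ components of order $t$ are orthogonal, and by symmetry they have equal norms. Since $0\le f\le1$,
$$\mathbb E_uF^2\le\binom kt^{-1}. \tag{4}$$

**Differences in the inputs.** Fix $x$ with counts $c$. Call $(u_1,\dots,u_t)$ *valid* if these users are distinct and all hold $0$. At least a $4^{-t}$ fraction of tuples are valid. For a valid tuple and $B\subseteq[t]$, let $x^B$ be $x$ with the inputs of $u_\ell$, $\ell\in B$, changed to $j$.

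If $\ell\in A$, the expectation of the $A$-term of $F$ does not depend on the input of $u_\ell$. In an alternating sum over $B$, only $A=\emptyset$ therefore survives:
$$\Big|\sum_B(-1)^{|B|}\Phi(x^B)\Big|=\Big|\sum_B(-1)^{|B|}\big(\mathbb E_{x^B}F-\mathbb E_xF\big)\Big|. \tag{5}$$

For a fixed tuple, $F$ is a function of the private view. Group privacy, applied to its positive and negative parts, gives
$$|\mathbb E_{x^B}F-\mathbb E_xF|\le(e^{t\varepsilon}-1)\,\mathbb E_x|F|+2^tte^{t\varepsilon}\delta .$$
By (4) and Cauchy–Schwarz, the average of $\mathbb E_x|F|$ over valid tuples is at most $2^t\binom kt^{-1/2}$. Hence (5) is at most $\tau_t$ on average over valid tuples.

Finally, take $x$ uniform among input vectors with counts $c$, and take a uniform valid tuple. Then $x^B$ is uniform among input vectors with counts $c+|B|e_j$. Averaging proves property 2. ∎

**Theorem 6.2.** *For $\delta\le1/n$, every $(k,\alpha)$-accurate protocol for bit counting has*
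$$\alpha=\Omega\big(\min\{n,\;k+\sqrt k/\varepsilon\}\big).$$
*For summation, the bound is $U$ times as large.*

*Proof.* Corrupted users holding $0$ can behave exactly as honest users holding $1$, so $\alpha\ge k/2$. We may thus assume $n\ge4$.

Take $E=(\alpha,\infty)$ and $s=\lfloor2\alpha\rfloor+1\le4\alpha$. Either $s>n/2$, or Lemma 6.1 gives
$$0.78\le\Psi(s)-\Psi(0)\le s\tau_1=s\cdot O\big(\varepsilon/\sqrt k+1/n\big).$$
Both cases give the claim. For summation, restrict the inputs to $\{0,U\}$. ∎

By Chebyshev's inequality, Example 4.1 and Theorem 5.1 match these bounds with $\lambda=1$ and $h=2\hat k$, for all $1\le k\le\hat k\le\sqrt{n/40}$.

**Theorem 6.3.** *Let $\delta\le1/n$ and $n\ge2$. Every $(k,\alpha)$-accurate protocol for distinct count over a domain of size $n$ satisfies, for each integer $1\le t\le k$,*
$$\alpha=\Omega\Big(\min\Big\{\Big(\frac{k}{119t}\Big)^{t/2},\ \frac n{22^t}\Big\}\Big).$$
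*In particular, $\alpha=\Omega(2^{k/476})$ for $k\le\log_2n$. Moreover, for every $\eta\in(0,1)$ there is $C_\eta$ such that $k\ge C_\eta\log n$ implies $\alpha=\Omega(n^{1-\eta})$.*

*Proof.* One user who lies about its input can change the answer by one, so $\alpha\ge1/2$. Put $s=\lceil4\alpha\rceil+20=O(\alpha)$ and $J=s2^{t-1}$. If $Jt>n/2$, then $s>n/(t2^t)$ and the bound holds. So assume $Jt\le n/2$.

Let $\mu_0$ and $\mu_1$ be $\mathrm{Bin}(t,1/2)$ conditioned on being even and odd, respectively. For every function $g$,
$$|\mathbb E_{\mu_0}g-\mathbb E_{\mu_1}g|=2^{1-t}|\Delta^tg(0)|. \tag{6}$$
Draw $c_1,\dots,c_J$ independently from one of these two laws, and give all remaining users the value $0$.

Under $\mu_1$, the distinct count is $J+1$. Under $\mu_0$, it is $J+1-Z$, where $Z\sim\mathrm{Bin}(J,2^{1-t})$ has mean $s$. By Chebyshev's inequality, $Z>s/2>2\alpha$ with probability at least $0.8$.

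Apply Lemma 6.1 with $E=[J+1-\alpha,\infty)$. The mean of $\Psi$ is at least $0.89$ under $\mu_1$ and at most $0.31$ under $\mu_0$. Switching the $J$ coordinates one at a time and using (6), the two means differ by at most $J2^{1-t}\tau_t=s\tau_t$. Hence $s\ge1/(2\tau_t)$. The general bound follows from
$$\tau_t\le(4e)^t\big[(t/k)^{t/2}+t/n\big]\le(119t/k)^{t/2}+22^t/n .$$

For the first consequence, take $t=\lfloor k/476\rfloor$, or use $\alpha\ge1/2$ if this is zero.

For the second, take $t=\lfloor\eta\log_{22}n\rfloor$, which is at least $\frac\eta2\log_{22}n$ for large $n$. If $k\ge119\cdot22^{4/\eta}\,t$, the two terms of the minimum are at least $n$ and $n^{1-\eta}$. ∎

## 7 Conclusion

Running the base protocol on dummy records gives a poisoning defense whose error overhead is independent of $n$. Its error is optimal up to constants for counting and summation, and it can count with $1+o(1)$ messages per user. It also handles distinct count and key joins against few attackers. Theorem 6.3 shows that no protocol in this model can handle distinct count with polylogarithmic overhead across the whole polylogarithmic range of $k$ considered in [1].

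We have not optimized constants or evaluated the protocols experimentally. Two questions remain. Can large-domain histograms have constant error overhead with polylogarithmically many messages? Can the dependence on $k$ in Theorem 4.1 be achieved against a role-aware attacker?

## References

[1] S. Wang, Q. Luo, Y. Hu, L. Wang, Q. Xu, C. Yang, Z. Qin, K. Ren, W. Dong. Defense against Poisoning Attacks under Shuffle-DP. *Proc. ACM Manag. Data* 4(1), 2026. arXiv:2605.00625.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating Noise to Sensitivity in Private Data Analysis. TCC 2006.

[3] A. Bittau et al. Prochlo: Strong Privacy for Analytics in the Crowd. SOSP 2017.

[4] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed Differential Privacy via Shuffling. EUROCRYPT 2019.

[5] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, A. Sinha. Differentially Private Aggregation in the Shuffle Model: Almost Central Accuracy in Almost a Single Message. ICML 2021.

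[6] B. Balle, J. Bell, A. Gascón, K. Nissim. Private Summation in the Multi-Message Shuffle Model. CCS 2020.

[7] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting Robust Shuffle Privacy and Pan-Privacy. SODA 2021.

[8] A. Cheu, M. Zhilyaev. Differentially Private Histograms in the Shuffle Model from Fake Users. IEEE S&P 2022.

[9] S. Wu, J. Jia, Y. Zhu, X. Li, C. Dong, Z. Liu. High-Accuracy, Poisoning-Resilient Frequency Estimation in the Shuffle Model. IACR ePrint 2026/1218.

[10] X. Li et al. Robust Single-message Shuffle Differential Privacy Protocol for Accurate Distribution Estimation. arXiv:2603.05073.

[11] T. Wang et al. Improving Utility and Security of the Shuffler-based Differential Privacy. *PVLDB* 13(13), 2020.

[12] T. Murakami, Y. Sei, R. Eriguchi. Augmented Shuffle Protocols for Accurate and Robust Frequency Estimation under Differential Privacy. arXiv:2504.07362.

[13] C. Sabater, A. Bellet, J. Ramon. An Accurate, Scalable and Verifiable Protocol for Federated Differentially Private Averaging. arXiv:2006.07218.

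[14] Q. Luo, J. Yu, W. Dong, Q. Xu, C. Yang, K. Yi. RM2: Answer Counting Queries Efficiently under Shuffle Differential Privacy. *Proc. ACM Manag. Data* 3(3), 2025.

[15] E. Roth, D. Noble, B. Hemenway Falk, A. Haeberlen. Honeycrisp: Large-Scale Differentially Private Aggregation without a Trusted Core. SOSP 2019.

[16] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Anonymized Histograms in Intermediate Privacy Models. arXiv:2210.15178.

[17] Q. Hillebrand, J. Imola, R. Pagh, S. Sejer. Privacy by Postprocessing the Discrete Laplace Mechanism. arXiv:2605.06502.

[18] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On Distributed Differential Privacy and Counting Distinct Elements. ITCS 2021.

[19] A. Cohen, R. Kohen, K. Nissim, U. Stemmer. Protecting the Undeleted in Machine Unlearning. arXiv:2602.16697.

[20] G. Cormode, S. Muthukrishnan. An Improved Data Stream Summary: The Count-Min Sketch and Its Applications. *J. Algorithms* 55(1), 2005.

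[21] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
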